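\documentclass{elsart}
\usepackage{amsfonts,amssymb,amsmath}

\def\R{\mathbb{R}}
\def\CC{\mathbf{C}}
\def\DD{\mathbf{D}}
\def\W{\mathbf{W}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\En{\mathcal{E}}
\def\Va{\mathcal{V}}
\def\Fam{\mathcal{S}}
\def\Vol{{\mathtt{Vol}}}
\def\tr{\mathtt{tr}\,}
\def\tw{\tilde w}
\def\bF{\bar F}

\begin{document}

\begin{frontmatter}
\title{SVD, growth of the spectrum, and sharp bounds for the normalized cuts
of contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the loss in the higher-order Cheeger inequality is controlled by
the growth of the spectrum beyond the structural eigenvalues. Let $\lambda_k$ be
the $k$th smallest normalized Laplacian eigenvalue of a weighted graph, fix
$\gamma>2$, and let $N$ be the number of eigenvalues not exceeding
$\gamma\lambda_k$. For every $0\le j<k$ there are $k-j$ disjoint sets of
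conductance ${\cal O}_\gamma(\sqrt{\lambda_k\ln Z})$, where
$Z=\min\{2k,2N/(j+1)\}$. The same bound holds for the two-way cuts of a
contingency table, with $1-s_k$ in place of $\lambda_k$, if the $k$th singular
value of the normalized table satisfies $s_k>1-1/\gamma$. In particular,
a ratio $\lambda_{2k}/\lambda_k>\gamma$ removes all dependence on $k$ for any
fixed proportion, less than one, of the $k$ clusters; earlier a ratio of order
$\ln^2k$ was required. The statement fails for every $\gamma<2$. The factor
$\sqrt{\ln Z}$ is best possible when $j\le k/4$, $Z$ is large, and the
prescribed bound on $N$ is at least $2k$. We also obtain many dense
row--column pairs from structural singular values that are far from 1.
\end{abstract}

\begin{keyword}
Normalized contingency table \sep Biclustering \sep Normalized two-way cuts
\sep Higher-order Cheeger inequality \sep Spectral gap \sep Directed graphs
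\end{keyword}
\end{frontmatter}

\section{Introduction}

The biclustering of a microarray or of a keyword--document table usually starts
with a look at the singular values $1=s_1\ge s_2\ge\dots$ of the normalized
table. If $k$ of them stand out, then about $k$ row--column cluster pairs are
sought. Behind this practice lies the belief that the spectrum alone reveals
the clusters, and does so the more reliably, the better the structural
values are isolated from the others.

Bolla~\cite{Bolla14} supports this belief in two ways. She bounds the
normalized two-way cut from below by the singular values. She also shows that,
under balancing conditions, the clusters found by the $k$-means algorithm
form volume-regular pairs, provided that $s_{k+1}$ and the $k$-variances of the
representatives are small. Converse estimates for the discrepancy are given
in~\cite{Butler,Bolla16}. The $k$-variances depend on the singular vectors, so
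these results leave open which cuts are guaranteed by the singular values alone,
and how much is gained by their isolation. We answer this question in terms of the
number of singular values that closely follow $s_k$.

The question is best stated for a weighted graph, with normalized Laplacian
eigenvalues $0=\lambda_1\le\lambda_2\le\dots$. Let $\rho_r$ be the least
$\phi$ such that there are $r$ disjoint sets of conductance at most $\phi$.
Lee, Oveis Gharan and Trevisan~\cite{LOT} proved that
$\lambda_k/2\le\rho_k\le{\cal O}(k^2)\sqrt{\lambda_k}$. They, and Louis,
Raghavendra, Tetali and Vempala~\cite{LRTV}, reduced the loss to $\sqrt{\ln k}$
for a constant proportion of the $k$ sets. Recently Li~\cite{Li} obtained
$\rho_k={\cal O}(\sqrt{\lambda_k\ln(k+1)})$, which is optimal in terms of $k$
and $\lambda_k$. As for isolated eigenvalues, it is shown
in~\cite[Section 4.3]{LOT} that if $\lambda_{(1+\delta)k}/\lambda_k$ exceeds a
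constant times $\delta^{-9}\ln^2k$, then $(1-3\delta)k$ disjoint sets have
conductance ${\cal O}(\sqrt{\lambda_k/\delta^3})$. The improved Cheeger
inequalities of~\cite{KLLOT} also exploit higher eigenvalues, with factors that
grow with $k$.

Our main result, Theorem~\ref{main}, is the following. For $\gamma>2$ and
$0\le j<k$, with $N=|\{i:\lambda_i\le\gamma\lambda_k\}|$, every weighted graph
satisfies
\begin{equation}\label{intro}
 \rho_{k-j}={\cal O}_\gamma\left(\sqrt{\lambda_k\,
 \ln\min\Big\{2k,\frac{2N}{j+1}\Big\}}\right).
\end{equation}
The first term of the minimum is Li's bound, and the second one is new. For
instance, if $\lambda_{2k}>\gamma\lambda_k$ and $0<\delta<1$, then at least
$(1-\delta)k$ disjoint sets have conductance
${\cal O}_\gamma(\sqrt{\lambda_k\ln(4/\delta)})$. Thus the required ratio
drops from the order of $\ln^2k$ to any constant above 2, and the dependence on
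$\delta$ drops from a power to a logarithm. No gap between consecutive eigenvalues
is needed, and nothing is assumed about the degrees or the cluster sizes.
Inequality~(\ref{intro}) fails for every $\gamma<2$, and for $j\le k/4$
its logarithm is optimal in the sense of Proposition~\ref{sharp}.

The proof rests on the tensor squares of the representatives. Squaring at most
doubles the Rayleigh quotient, so a fixed part of the squared representation
lies in $N$ dimensions. The inner products of the squares are
nonnegative, hence they can serve as initial distributions of a heat flow, and the
dimension bound keeps this flow from spreading.

Several ingredients are borrowed. Tensor squares and logarithmic geometric
partitions are familiar from the rounding of semidefinite programs, see
e.g.~\cite{CMM}, and we use the correlated sampling of~\cite{KT}. Arora, Barak
and Steurer~\cite{ABS} extract a small sparse cut from a random walk started at
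one vertex, with a bound that involves the number of vertices. We follow their
argument from a different starting distribution, and this is what brings in $N$.
The counting scheme of Proposition~\ref{count}, with one conductance threshold,
cut improvement, local eigenvalue counts and a shrinking subspace, is adapted from
Li~\cite{Li}. Apart from textbook facts, all proofs are included.

Section~\ref{svd} introduces the squared representatives. In
Section~\ref{dense} we use them to find many clusters whose quality does not
depend on $k$. In Section~\ref{cuts} we prove~(\ref{intro}) and apply it to
normalized two-way cuts. Section~\ref{discussion} treats sharpness and directed
graphs.

\section{SVD of contingency tables and squared representatives}\label{svd}

Let $\CC=(c_{ij})$ be an $n\times m$ table of nonnegative entries without zero
rows or columns; it may be decomposable. For a row set $R$ and a column set
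$C$, put $c(R,C)=\sum_{i\in R}\sum_{j\in C}c_{ij}$. The volumes $\Vol(R)$ and
$\Vol(C)$ are the totals of the corresponding row and column sums. These sums
form the diagonal matrices $\DD_{row}$ and $\DD_{col}$, and
$1=s_1\ge s_2\ge\dots$ are the singular values of
$\DD_{row}^{-1/2}\CC\DD_{col}^{-1/2}$. The \textit{overlap} of nonempty sets
$R,C$ is
$$
 \omega(R,C)=\frac{2c(R,C)}{\Vol(R)+\Vol(C)}
 \le\frac{c(R,C)}{\sqrt{\Vol(R)\Vol(C)}}\le1 .
$$
Pairs are called \textit{disjoint} if their row sets are pairwise disjoint, and
so are their column sets.

A \textit{weighted graph} on the finite set $V$ is a symmetric table
$(w_{xy})$, loops allowed, with degrees $d_x=\sum_yw_{xy}>0$. We write
$\bar S=V\setminus S$. The conductance of $S\ne\emptyset$ is
$\phi(S)=w(S,\bar S)/\Vol(S)$, and $\rho_r$ is the minimum of $\max_a\phi(S_a)$
over disjoint nonempty sets $S_1,\dots,S_r$. For scalar or vector valued functions
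let $\|f\|^2=\sum_xd_x|f(x)|^2$, $Tf(x)=d_x^{-1}\sum_yw_{xy}f(y)$, and
$$
 \En(f)=\sum_{\{x,y\}}w_{xy}|f(x)-f(y)|^2=\langle f,(I-T)f\rangle,\quad
 \Va(f)=\sum_{\{x,y\}}w_{xy}|f(x)-f(y)| .
$$
The eigenvalues of the Laplacian $I-T$ are $0=\lambda_1\le\lambda_2\le\dots$.
The graph \textit{induced} on $S$ is obtained by turning the edges that leave $S$
into loops, so that the degrees are kept; its energy is denoted by $\En_S$.

The table $\CC$ is a bipartite weighted graph on its rows and columns. The
positive eigenvalues of $T$ are then the positive singular values $s_i$, and
$\phi(R\cup C)=1-\omega(R,C)$.

For $g\ge0$ we have the co-area formulas
\begin{equation}\label{coarea}
 \Va(g)=\int_0^\infty w(\{g>t\},\{g\le t\})\,dt,\qquad
 \sum_xd_xg(x)=\int_0^\infty\Vol(\{g>t\})\,dt .
\end{equation}
The Cauchy--Schwarz inequality gives $\Va(|f|^2)\le\sqrt{2\En(f)}\,\|f\|$.
Hence the support of any $f\ne0$ contains a set of conductance at most
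$\sqrt{2\En(f)}/\|f\|$. We refer to this as the \textit{Cheeger sweep}.

Fix $k$, write $\lambda=\lambda_k$, and let $U$ be the span of the first $k$
eigenfunctions. An $\ell$-dimensional \textit{representation} is a map
$F=(f_1,\dots,f_\ell):V\to\R^\ell$, where $f_1,\dots,f_\ell\in U$ are
orthonormal. On $V_F=\{x:F(x)\ne0\}$ put $\bF(x)=F(x)/|F(x)|$. The \textit{mass}
of $x$ is $\mu_x=d_x|F(x)|^2$. For every unit vector $z\in\R^\ell$,
\begin{equation}\label{iso}
 \mu(V)=\ell,\quad\sum_{x\in V_F}\mu_x\langle z,\bF(x)\rangle^2=1,\quad
 \En(F)\le\lambda\ell,\quad\Va(|F|^2)\le\sqrt{2\lambda}\,\ell .
\end{equation}
The \textit{reweighted graph} on $V_F$ has edge weights
$$
 \tw_{xy}=w_{xy}\min\{|F(x)|^2,|F(y)|^2\}\qquad(x\ne y),
$$
and loops that complete the degrees to $\mu_x$. We denote its energy by
$\tilde\En$ and its norm by $\|\cdot\|_\mu$; further,
$\|f\|_1=\sum_x\mu_x|f(x)|$. Since
$|F(x)-F(y)|^2\ge|F(x)||F(y)||\bF(x)-\bF(y)|^2$, we have
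\begin{equation}\label{dir}
 \tilde\En(\bF)\le\lambda\ell .
\end{equation}

The \textit{boundary} of a family $\Fam$ of disjoint sets is
$\partial\Fam=\sum_{S\in\Fam}\tw(S,\bar S)$, where $\tw$ is zero on the edges that
leave $V_F$. For $x\in S$ and $y\notin S$ we can bound $|F(x)|^2$ by
$\big||F(x)|^2-|F(y)|^2\big|+\min\{|F(x)|^2,|F(y)|^2\}$. An edge meets at most two
members of $\Fam$, so~(\ref{iso}) gives
\begin{equation}\label{back}
 \sum_{S\in\Fam}\Va(|F|^2\1_S)\le2\sqrt{2\lambda}\,\ell+\partial\Fam .
\end{equation}

The \textit{squared representation} is $G(x)=F(x)\otimes F(x)/|F(x)|$, with
$G=0$ outside $V_F$; thus $|G|=|F|$. Let $\Pi$ be an orthogonal projection of rank
$N$ on the space of functions, applied to $G$ coordinatewise. The values of
$\Pi G$ span a subspace of $\R^\ell\otimes\R^\ell$ of dimension at most $N$. Let
$Q$ be the orthogonal projection onto this subspace, and put
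$$
 H(x)=Q\big(\bF(x)\otimes\bF(x)\big),\qquad x\in V_F .
$$

\begin{lem}\label{square}
With the above notation the following hold.
\begin{itemize}
\item[(i)] $\En(G)\le2\lambda\ell$ and $\tilde\En(H)\le2\lambda\ell$.
\item[(ii)] $|H|\le1$, $\Pi(G-QG)=0$, and $\|H\|_\mu\ge\|\Pi G\|$.
\item[(iii)] Let $\emptyset\ne W\subset V_F$, and let $P$ be a self-adjoint
contraction of $L^2(W,\mu)$. Then there is an $f:W\to[0,1]$ with $\|f\|_1\le1$,
hence $\|f\|_\mu\le1$, such that
$$
 \|Pf\|_\mu^2\ge\frac{\|P(H|_W)\|_\mu^4}{N\ell}.
$$
\end{itemize}
\end{lem}

\begin{pf}
(i) If $F(x)$ and $F(y)$ have lengths $u,v$, and $t$ is the cosine of their
angle, then
$$
 2|F(x)-F(y)|^2-|G(x)-G(y)|^2=(u-v)^2+2uv(1-t)^2\ge0 .
$$
This proves the first bound. The same inequality for $\bF$, together
with~(\ref{dir}), proves the second one.

(ii) The projections $\Pi$ and $Q$ commute, and $Q\Pi G=\Pi G$. Therefore
$\Pi QG=\Pi G$ and $\|H\|_\mu=\|QG\|\ge\|\Pi G\|$.

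(iii) Define $\Gamma:\R^\ell\otimes\R^\ell\to L^2(W,\mu)$ by
$(\Gamma z)(x)=\langle\bF(x)\otimes\bF(x),z\rangle$. With respect to $\mu$, the
operator $\Gamma\Gamma^*$ has the kernel
$f_y(x)=\langle\bF(x),\bF(y)\rangle^2\in[0,1]$, and $\|f_y\|_1\le1$
by~(\ref{iso}). The rank of $Q$ is at most $N$, so in the Hilbert--Schmidt norm
$$
 \|P(H|_W)\|_\mu^2=\tr(Q\,\Gamma^*P^2\Gamma)
 \le\sqrt N\,\|\Gamma^*P^2\Gamma\|_{HS}
 =\sqrt N\,\|P\Gamma\Gamma^*P\|_{HS}\le\sqrt N\,\|P\Gamma\Gamma^*\|_{HS}.
$$
Finally, $\|P\Gamma\Gamma^*\|_{HS}^2=\sum_{y\in W}\mu_y\|Pf_y\|_\mu^2$ and
$\mu(W)\le\ell$. Hence one of the functions $f_y$ is suitable.
\end{pf}

\section{Dense row--column cluster pairs}\label{dense}

For $\gamma>2$ we will use the notation
\begin{equation}\label{N}
 N=|\{i:\lambda_i\le\gamma\lambda_k\}|\ge k,\qquad\Delta=1-\frac2\gamma .
\end{equation}
If $\lambda_k=0$, then the graph has at least $k$ components and $\rho_k=0$.
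In proving bounds on $\rho_r$, $r\le k$, we may therefore suppose that
$\lambda>0$. The next lemma is the key step of the paper.

\begin{lem}\label{coarse}
Let $\gamma>2$, $\lambda>0$ and $0<\alpha\le1$. Let $F$ be an $\ell$-dimensional
representation, and put $a=4N/(\Delta^2\ell)$. Then there is a family $\Fam$ of
disjoint subsets of $V_F$, each of mass at most $4a^{1+\alpha}$, such that
$$
 \sum_{S\in\Fam}\mu(S)\ge\frac{\Delta\ell}2,\qquad
 \partial\Fam\le16\,\ell\sqrt{\frac\lambda{\alpha\Delta}} .
$$
\end{lem}

\begin{pf}
Let $\Pi$ project onto the first $N$ eigenfunctions. By Lemma~\ref{square}(i),
$\|G-\Pi G\|^2\le\En(G)/(\gamma\lambda)\le2\ell/\gamma$. Hence
$\|H\|_\mu^2\ge\Delta\ell$ by part (ii).

Take any $W\subset V_F$ with $\mu(\bar W)\le\Delta\ell/2$. Then
$\|H|_W\|_\mu^2\ge\Delta\ell/2$. Let $L$ be the Laplacian of the graph induced on
$W$ by the reweighted graph, and let $P_t=e^{-tL}$. Jensen's inequality, applied
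to the spectral decomposition of $H|_W$, gives
$$
 \|P_t(H|_W)\|_\mu^2\ge\|H|_W\|_\mu^2
 \exp\left(-\frac{2t\,\tilde\En_W(H)}{\|H|_W\|_\mu^2}\right)
 \ge\frac{\Delta\ell}2\,e^{-8t\lambda/\Delta}.
$$
Choose $t=\alpha\Delta\ln a/(16\lambda)>0$, and let $f$ be the function of
Lemma~\ref{square}(iii) for $P=P_t$. The semigroup preserves nonnegativity and
integrals, so $h=P_tf$ satisfies
$$
 h\ge0,\qquad\|h\|_1\le1,\qquad
 \|h\|_\mu^2\ge a^{-1}e^{-16t\lambda/\Delta}=a^{-1-\alpha}.
$$
The function $s\mapsto\ln\|P_sf\|_\mu^2$ is convex and is nonpositive at $0$.
Its derivative at $t$ is $-2\tilde\En_W(h)/\|h\|_\mu^2$. Consequently,
$$
 \frac{\tilde\En_W(h)}{\|h\|_\mu^2}\le\frac{(1+\alpha)\ln a}{2t}
 \le\frac{16\lambda}{\alpha\Delta}.
$$
Put $z=a^{-1-\alpha}/4$ and $g=(h-z)_+$. The support of $g$ has mass at most
$1/z$. Further, $\tilde\En_W(g)\le\tilde\En_W(h)$, and $g^2\ge h^2-2zh$ shows that
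$\|g\|_\mu^2\ge\|h\|_\mu^2/2$. The Cheeger sweep now yields a nonempty
$S\subset W$ with
$$
 \mu(S)\le4a^{1+\alpha},\qquad
 \tw(S,W\setminus S)\le8\sqrt{\frac\lambda{\alpha\Delta}}\;\mu(S).
$$
Start with $W=V_F$, and remove such sets one after another until the removed mass
exceeds $\Delta\ell/2$. Every edge that contributes to $\partial\Fam$ was cut in
one of the removals, and it contributes at most twice.
\end{pf}

This already gives many sets with no logarithmic loss.

\begin{thm}\label{noloss}
Let $\gamma>2$ and $0<\alpha\le1$, and let $N,\Delta$ be as in~(\ref{N}). Every
weighted graph with at least $k$ vertices has at least
$2^{-8}\Delta^5\,k\,(k/N)^{1+\alpha}$ disjoint sets of conductance at most
$76\sqrt{\lambda_k/(\alpha\Delta^3)}$.
\end{thm}

\begin{pf}
Denote the stated conductance by $\phi$, and apply Lemma~\ref{coarse} with
$\ell=k$. By~(\ref{back}),
$\sum_{S\in\Fam}\Va(|F|^2\1_S)\le19k\sqrt{\lambda/(\alpha\Delta)}=\phi\Delta k/4$.
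So the members with $\Va(|F|^2\1_S)\le\phi\,\mu(S)$ have total mass at least
$\Delta k/4$. Their number is at least $\Delta k/(16a^{1+\alpha})$, where
$a^{1+\alpha}\le16\Delta^{-4}(N/k)^{1+\alpha}$. By~(\ref{coarea}), each of them
contains a set of conductance at most $\phi$.
\end{pf}

Conductance bounds are informative only when $s_k$ is close to 1, whereas
in~\cite{Bolla14} the structural singular values are merely separated from the
small ones. The same method works in that situation, with squaring of the singular
values in place of doubling of the eigenvalues.

\begin{thm}\label{weak}
For $0<\theta\le1$ and $0\le\eps<\theta^2$ there are constants $c_0,D>0$,
depending only on $\theta$ and $\eps$, with the following property. If a table
has $s_k\ge\theta$, and $N$ of its singular values exceed $\eps$, then it has at
least $c_0k(k/N)^D$ disjoint row--column pairs of overlap at least $c_0$.
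\end{thm}

\begin{pf}
Work in the bipartite graph of the table, with a $k$-dimensional representation
$F$. Let $\Pi$ belong to the $N$ eigenvalues of $T$ above $\eps$. Put
$u_x=|F(x)|$, $\delta=\theta^2-\eps$, $\beta=\delta^2/16$ and $\zeta=\beta^4/2$.
In this proof the sums run over ordered pairs.

We have $\langle F,TF\rangle\ge\theta k$ and $\sum w_{xy}u_xu_y\le k$, so the
Cauchy--Schwarz inequality gives
$$
 \langle G,TG\rangle=\sum w_{xy}u_xu_y\langle\bF(x),\bF(y)\rangle^2\ge\theta^2k .
$$
By Lemma~\ref{square}(ii), the component $G-QG$ contributes at most $\eps k$ to
this. Hence $\sum w_{xy}u_xu_y\langle H(x),H(y)\rangle\ge\delta k$.

Let $\hat w_{xy}=\frac\delta4w_{xy}u_xu_y$ if
$\min\{u_x,u_y\}\ge\frac\delta4\max\{u_x,u_y\}$, and $\hat w_{xy}=0$ otherwise.
Then $\sum_y\hat w_{xy}\le\mu_x$. The omitted pairs contribute at most
$\delta k/2$ to the preceding sum, so
$\sum\hat w_{xy}\langle H(x),H(y)\rangle\ge2\beta k$.

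Take $W\subset V_F$ with $\mu(\bar W)\le\beta k/2$, and define
$Pf(x)=\mu_x^{-1}\sum_{y\in W}\hat w_{xy}f(y)$ on $W$. This operator is
self-adjoint, preserves nonnegativity, and contracts both $\|\cdot\|_\mu$ and
$\|\cdot\|_1$. Restricting $H$ to $W$, we have
$\langle H,PH\rangle_\mu\ge\beta k$ and $\|H\|_\mu^2\le k$. So
$\|P^tH\|_\mu^2\ge\beta^{2t}k$ for all integers $t\ge1$, by Jensen's inequality.

Let $t=\lceil\log_2(2N/k)\rceil$. Lemma~\ref{square}(iii) gives an $f$ with
$\|P^tf\|_\mu^2\ge\beta^{4t}k/N\ge\zeta^t$. The ratios
$\|P^if\|_\mu/\|P^{i-1}f\|_\mu$ are nondecreasing in $i$. Therefore $h=P^{t-1}f$
satisfies $\|Ph\|_\mu^2\ge\zeta\|h\|_\mu^2$ and $\|h\|_\mu^2\ge\zeta^t$. For
$g=h+Ph\ge0$ we obtain
$$
 \|g\|_1\le2,\qquad\|g\|_\mu^2\ge\zeta^t,\qquad
 \langle g,Pg\rangle_\mu\ge2\|Ph\|_\mu^2\ge\frac\zeta2\|g\|_\mu^2 .
$$
The set $S=\{g>\zeta^{t+1}/16\}$ has mass at most $32\zeta^{-t-1}$. Replacing $g$
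by $g\1_S$ decreases $\langle g,Pg\rangle_\mu$ by at most
$\zeta^{t+1}/4\le\zeta\|g\|_\mu^2/4$. Hence $\psi=ug\1_S$ is nonzero and
$\langle\psi,T\psi\rangle\ge\zeta\|\psi\|^2/4$. By the Cauchy--Schwarz inequality,
$$
 \sum w_{xy}\min\{\psi(x)^2,\psi(y)^2\}\ge
 \frac{\langle\psi,T\psi\rangle^2}{\sum w_{xy}\max\{\psi(x)^2,\psi(y)^2\}}
 \ge\frac{\zeta^2}{32}\|\psi\|^2 .
$$
So some level set $R\cup C\subset S$ of $\psi^2$ has $\omega(R,C)\ge\zeta^2/32$.

Start with $W=V_F$, remove $S$ from $W$, and repeat. This can be done at least
$\beta k\zeta^{t+1}/64$ times. Since $t+1\le\log_2(N/k)+3$, the statement follows
with $D=\log_2(1/\zeta)$ and $c_0=\beta\zeta^3/64$.
\end{pf}

\section{Normalized two-way cuts}\label{cuts}

To get nearly $k$ clusters, we first divide the sets of Lemma~\ref{coarse} into
pieces of bounded mass. The cost depends only on the mass of the sets that we
start from.

\begin{lem}\label{fine}
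Let $F$ be an $\ell$-dimensional representation, and let $\Fam$ be a family of
disjoint subsets of $V_F$, each of mass at most $M$, where $M\ge2$. There is a
random family of disjoint sets, each of mass at most $10$, whose expected total
mass is at least half that of $\Fam$, and whose expected boundary is at most
$\partial\Fam+4\ell\sqrt{\lambda\ln M}$.
\end{lem}

\begin{pf}
Let $\sigma=\sqrt{8\ln M}$, and let $q_x$ be the Gaussian density on $\R^\ell$ with
mean $\sigma\bF(x)$ and identity covariance. Take a Poisson process of unit
intensity on $\R^\ell\times(0,\infty)^2$. Label $x$ by the point $(z,u,t)$ of the
process that has the smallest $t$ among those with $u\le q_x(z)$.

Let $v$ be the total variation distance of $q_x$ and $q_y$. The labels of $x$ and
$y$ agree with probability
$\int\min\{q_x,q_y\}/\int\max\{q_x,q_y\}=(1-v)/(1+v)$. Thus they differ with
probability at most $2v\le\sigma|\bF(x)-\bF(y)|$, and they agree with probability
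at most $\int\sqrt{q_xq_y}=\exp(-\sigma^2|\bF(x)-\bF(y)|^2/8)$.

Divide every member of $\Fam$ according to the labels. By~(\ref{dir}), the
expected increase of the boundary is at most
$$
 2\sigma\sum_{\{x,y\}}\tw_{xy}|\bF(x)-\bF(y)|
 \le2\sigma\sqrt{\ell/2}\,\sqrt{\lambda\ell}=4\ell\sqrt{\lambda\ln M}.
$$
Fix $x\in S\in\Fam$. By~(\ref{iso}), the vertices $y$ with
$\langle\bF(x),\bF(y)\rangle\ge1/2$ have total mass at most 4. Any other vertex
gets the label of $x$ with probability at most $1/M$. So the piece containing $x$
has expected mass at most 5, and its mass is at most 10 with probability at least
$1/2$. It remains to discard the heavier pieces.
\end{pf}

Let $K_p$ be the least constant such that $\rho_r\le K_p\sqrt{\lambda_r}$ for all
$r\le p$ and all weighted graphs with at least $r$ vertices. At first we only need
the following weak form of the theorem of~\cite{LOT}.

\begin{lem}\label{finite}
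$K_p$ is finite for every $p$.
\end{lem}

\begin{pf}
Take $k=r$ and an $r$-dimensional representation $F$. Put $\eta=1/(4\sqrt{2r})$,
and divide the unit sphere into $J=J(r)$ parts of diameter at most $\eta$. Call a
part heavy if its preimage under $\bF$ has mass at least $1/(2J)$. The other parts
carry mass at most $1/2$. By~(\ref{iso}), for every unit vector $z$ some heavy part
contains a point $v$ with $\langle z,v\rangle^2\ge1/(2r)$.

Taking $z$ orthogonal to the points already chosen, we get $v_1,\dots,v_r$ in
heavy parts, at mutual distances at least $4\eta$. The functions
$\psi_i=\big(2\eta|F|-\big|F-|F|v_i\big|\big)_+$ have disjoint supports. They
satisfy $\|\psi_i\|^2\ge\eta^2/(2J)$ and $\En(\psi_i)\le9\En(F)\le9r\lambda_r$.
Apply the Cheeger sweep to each of them.
\end{pf}

\begin{defn}
The nonempty set $S$ is $\tau$-linked if for all $X\subset S$
$$
 w(X,\bar S)\le w(X,S\setminus X)+\tau\Vol(X).
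$$
\end{defn}

Every set $S_0$ with $\phi(S_0)<\tau$ contains a $\tau$-linked set. Indeed, let
$S\subset S_0$ minimize $w(S,\bar S)-\tau\Vol(S)$. The minimum is negative, so
$S\ne\emptyset$, and comparing $S$ with $S\setminus X$ gives the defining
inequality.

\begin{prop}\label{count}
Let $\lambda=\lambda_k>0$, $0\le j<k$, $0<b\le1$ and $\kappa\ge0$. Suppose that for
every representation of dimension $\ell>j$ there is a random family of disjoint
sets, each of mass at most $10$, with expected total mass at least $b\ell$ and
expected boundary at most $\kappa\ell$. Then
$$
 \rho_{k-j}\le\frac2b\big(\kappa+5\sqrt\lambda\big)+8K_p\sqrt{\frac\lambda b},
 \qquad\text{where}\quad
 p=\left\lceil\frac{2560}{b^2}\ln\frac{2k}{j+1}\right\rceil .
$$
\end{prop}

\begin{pf}
Put $\tau=2(\kappa+5\sqrt\lambda)/b$ and $\Lambda=16\lambda/b$.

\textit{Step 1: finding a new linked set.} Let $F$ be a representation of
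dimension $\ell>j$, and let $B$ be a union of disjoint $\tau$-linked sets with
$\mu(B)\le b\ell/4$. We claim that $\bar B$ contains a $\tau$-linked set of mass at
most 10.

Apply the defining inequality to the level sets of $|F|^2$ in each linked set of
$B$, and integrate. By~(\ref{coarea}) and~(\ref{iso}),
\begin{equation}\label{trace}
 \tw(B,\bar B)\le\sum_{x\in B}|F(x)|^2w(\{x\},\bar B)
 \le\sqrt{2\lambda}\,\ell+\tau\mu(B).
\end{equation}
If the claim fails, then every nonempty subset of $\bar B$ of mass at most 10 has
conductance at least $\tau$. Let $\Fam$ be the random family belonging to $F$. The
sets $S\setminus B$, $S\in\Fam$, have boundary at most
$\partial\Fam+\tw(B,\bar B)$. Hence~(\ref{coarea}), (\ref{back})
and~(\ref{trace}) give
$$
 \tau\Big(\sum_{S\in\Fam}\mu(S)-\mu(B)\Big)
 \le\sum_{S\in\Fam}\Va(|F|^2\1_{S\setminus B})
 \le3\sqrt{2\lambda}\,\ell+\partial\Fam+\tau\mu(B).
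$$
Taking expectations, we get $\tau b/2\le3\sqrt{2\lambda}+\kappa$. This contradicts
the choice of $\tau$.

\textit{Step 2: the yield of a linked set.} For a $\tau$-linked set $S$, let
$e_S$ be the number of Laplacian eigenvalues not exceeding $\Lambda$ in the graph
induced on $S$. Put $r_S=\min\{e_S,p\}$. Call $S$ \textit{rich} if $e_S\ge p$, and
\textit{poor} otherwise. By the definition of $K_p$, the set $S$ contains $r_S$
disjoint nonempty sets $X$ with $w(X,S\setminus X)\le K_p\sqrt\Lambda\,\Vol(X)$.
Since $S$ is linked, in the original graph
$$
 \phi(X)\le\tau+2K_p\sqrt\Lambda ,
$$
which is the asserted bound. So it suffices to find disjoint $\tau$-linked sets
with $\sum r_S\ge k-j$.

\textit{Step 3: the construction.} We collect such sets in stages. After $s$
stages, unless we have finished, we keep a subspace $U_s\subset U$ of dimension
$\ell_s=k-\sum r_S>j$, where the sum runs over the sets collected so far. It will
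satisfy $\ell_s\le(1-b/16)^sk$, and every $f\in U_s$ will satisfy
\begin{itemize}
\item[(a)] $\|f\1_S\|^2\le\En_S(f)/\Lambda$ for each poor set $S$ collected;
\item[(b)] $\sum\|f\1_S\|^2\le(10s/p)\|f\|^2$, the sum running over the rich sets
collected.
\end{itemize}
We start with no sets and $U_0=U$.

Suppose that $s$ stages are complete. Then $s\le(16/b)\ln(k/(j+1))$, and so
$10s/p\le b/16$. Let $F$ be the representation given by an orthonormal basis of
$U_s$, and write $\ell=\ell_s$. By (a) and (b), the collected sets have total mass
at most $\lambda\ell/\Lambda+b\ell/16=b\ell/8$. Using Step~1 repeatedly, add new
disjoint linked sets, each of mass at most 10, until the total mass exceeds
$b\ell/4$. The new sets have total mass at least $b\ell/8$.

Each new set satisfies
$$
 \mu(S)\le r_S+\En_S(F)/\Lambda .
$$
For a rich set this follows from $p\ge10$. For a poor set, expand $F|_S$ in the
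orthonormal eigenfunctions of the induced graph. By Bessel's inequality, each of
the first $e_S$ of them carries mass at most 1, while the others together carry at
most $\En_S(F)/\Lambda$. Summing over the new sets, we find that their yield is
$\sum r_S\ge b\ell/8-b\ell/16=b\ell/16$.

If the total yield has reached $k-j$, we stop. Otherwise we impose linear
conditions on $U_s$. For each new poor set we require orthogonality to its first
$e_S$ eigenfunctions, which ensures (a). If there are $q$ new rich sets, then the
quadratic form $\sum\|f\1_S\|^2$, summed over them, has trace at most $10q$ on
$U_s$. We require orthogonality to its $pq$ leading eigenvectors. On the remaining
subspace the form is at most $(10/p)\|f\|^2$, which ensures (b). The number of
conditions equals the yield of the new sets. Hence a subspace $U_{s+1}$ of the
required dimension exists, and $\ell_{s+1}\le(1-b/16)\ell_s$. As the dimension
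decreases, the construction must stop.
\end{pf}

\begin{thm}\label{main}
There is an absolute constant $K$ with the following property. Let $\gamma>2$ and
$0\le j<k$. For a weighted graph with at least $k$ vertices, let $N$ be the number
of normalized Laplacian eigenvalues not exceeding $\gamma\lambda_k$. Then
$$
 \rho_{k-j}\le K\Big(1-\frac2\gamma\Big)^{-3/2}
 \sqrt{\lambda_k\,\ln\min\Big\{2k,\frac{2N}{j+1}\Big\}} .
$$
\end{thm}

\begin{pf}
First we recover Li's bound
\begin{equation}\label{Li}
 K_p={\cal O}(\sqrt{\ln2p}).
\end{equation}
Apply Lemma~\ref{fine} to the family $\{V_F\}$ with $M=2k$. The hypothesis of
Proposition~\ref{count} then holds with $j=0$, $b=1/2$ and
$\kappa=4\sqrt{\lambda\ln2k}$. Thus, for an absolute constant $A$ and all $p$,
$$
 K_p\le A\sqrt{\ln2p}+AK_{p'},\qquad p'=\lceil A\ln2p\rceil .
$$
For $p$ above some absolute $p_0$ we have $p'<p$ and
$A\sqrt{\ln2p'}\le\frac12\sqrt{\ln2p}$. So~(\ref{Li}) follows by induction, with
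Lemma~\ref{finite} covering $p\le p_0$. As $\rho_{k-j}\le\rho_k$, this settles the
first term of the minimum.

For the second term put $Y=2N/(j+1)\ge2$. Let $F$ be a representation of dimension
$\ell\ge j+1$. Lemma~\ref{coarse} with $\alpha=1$ gives sets of mass at most
$M=16Y^2/\Delta^4$. Applying Lemma~\ref{fine} to them, we see that the hypothesis
of Proposition~\ref{count} holds with
$$
 b=\frac\Delta4,\qquad
 \kappa=16\sqrt{\lambda/\Delta}+4\sqrt{\lambda\ln M}
 ={\cal O}\big(\sqrt{\lambda\ln Y/\Delta}\big).
$$
Since $k\le N$, we have $p={\cal O}(\Delta^{-2}\ln Y)$, and~(\ref{Li}) gives
$K_p={\cal O}(\sqrt{\ln Y/\Delta})$. The proposition now yields
$\rho_{k-j}={\cal O}(\Delta^{-3/2}\sqrt{\lambda\ln Y})$.
\end{pf}

We return to tables. With the best choice of the signs in its definition, the
normalized two-way cut of~\cite{Bolla14} is
$$
 \nu_r(\CC)=\min\;2\sum_{a=1}^r
 \left(1-\frac{c(R_a,C_a)}{\sqrt{\Vol(R_a)\Vol(C_a)}}\right),
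$$
where the minimum is taken over the partitions of the rows and of the columns into
$r$ nonempty clusters. The relaxation argument given there shows that
$\nu_r(\CC)\ge2\sum_{i=1}^r(1-s_i)$; we have restored a factor 2 in front of the
singular values. The following is a converse.

\begin{thm}\label{table}
Let $\gamma>2$ and $0\le j<k\le\min\{n,m\}$, and let $\CC$ be a table with
$s_k>1-1/\gamma$. Put $N=|\{i:1-s_i\le\gamma(1-s_k)\}|$ and
$$
 \varphi=K\Big(1-\frac2\gamma\Big)^{-3/2}
 \sqrt{(1-s_k)\,\ln\min\Big\{2k,\frac{2N}{j+1}\Big\}} .
$$
Then $\CC$ has $k-j$ disjoint row--column pairs of overlap at least $1-\varphi$,
and $\nu_{k-j}(\CC)\le4(k-j)\varphi$.
\end{thm}

\begin{pf}
Let $r=k-j$. Both statements are trivial if $\varphi\ge1$, so suppose that
$\varphi<1$. In the bipartite graph of the table, the Laplacian eigenvalues below 1
are the numbers $1-s_i$ with $s_i>0$. Since $\gamma(1-s_k)<1$, the number $N$ is the
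same as in Theorem~\ref{main}. That theorem gives disjoint sets $S_a=R_a\cup C_a$,
$a=1,\dots,r$, with $\phi(S_a)\le\varphi<1$. In particular, $R_a$ and $C_a$ are
nonempty, and $\omega(R_a,C_a)\ge1-\varphi$.

Add the unused rows and columns to the set of largest volume. Its cut is then at
most the sum of the other cuts, so its conductance is at most $(r-1)\varphi$. The
conductances in the resulting partition sum to at most $2r\varphi$, and
$\nu_r(\CC)$ is at most twice this sum.
\end{pf}

\section{Discussion, sharpness, and extension to directed graphs}\label{discussion}

The limits of these results are shown by the noisy hypercube, the standard
example in this area. It is the symmetric table
$$
 c_{xy}=4^{-d}\prod_{i=1}^d(1+\theta x_iy_i),\qquad x,y\in\{-1,1\}^d,
 \quad0<\theta<1 .
$$
It is positive definite, and its singular values are $\theta^i$ with multiplicity
$\binom di$. Viewed as a graph, it has $\lambda_i=1-s_i$ and
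$\phi(S)=1-\omega(S,S)$. The two-function hypercontractive inequality
(see~\cite[Section 10.1]{OD}) states that
$c(R,C)\le(\Vol(R)\Vol(C))^{1/(1+\theta)}$. Among $r$ disjoint pairs, one has
$\Vol(R)+\Vol(C)\le2/r$, and for this pair
\begin{equation}\label{cube}
 \omega(R,C)\le r^{-(1-\theta)/(1+\theta)}\le r^{-(1-\theta)/2}.
\end{equation}
In particular, if $\theta=1-1/\ln d$ and $r\ge d/2\ge2$, then
$1-\omega(R,C)\ge1-e^{-1/4}>1/5$.

\begin{prop}\label{sharp}
\begin{itemize}
\item[(i)] For $1\le\gamma<2$, the conductance bound of Theorem~\ref{main} and the
overlap bound of Theorem~\ref{table} fail with every constant factor.
Theorem~\ref{weak} fails for $\eps=\theta^2<1$.
\item[(ii)] Let $\gamma>2$, $0\le j\le k/4$ and $N_0\ge2k$. Suppose that
$Z=\min\{2k,2N_0/(j+1)\}$ is sufficiently large in terms of $\gamma$. Then there is
a symmetric table with $1-1/\gamma<s_k=1-\lambda_k<1$ and $N\le N_0$, in which any
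$k-j$ disjoint pairs include one with
$$
 1-\omega(R,C)\ge\frac1{5\sqrt{2\gamma}}\sqrt{(1-s_k)\ln Z}.
$$
The same lower bound holds for $\rho_{k-j}$.
\end{itemize}
\end{prop}

\begin{pf}
(i) Take the hypercube with $k=d+1$, $\theta=1-1/\ln d$ and $j=\lfloor k/2\rfloor$.
Since $1-s_{k+1}=(1+\theta)(1-s_k)$, we have $N=k$ for large $d$. The bounds would
then tend to 0 as $d\to\infty$, contradicting~(\ref{cube}). For the last
statement keep $\theta$ fixed. Again $N=k$, and by~(\ref{cube}) the least overlap
of $c_0k$ disjoint pairs tends to 0.

(ii) Put $d+1=\lfloor(Z/8)^{1/\gamma}\rfloor$, $\theta=1-1/\ln d$, and
$q=\lceil2(j+1)/(d+1)\rceil\le j+1$. For large $Z$ we have $q(d+1)\le k$. Take the
direct sum of $q$ hypercubes and $k-q(d+1)$ tables of size $1\times1$. Then
$s_k=\theta$. For large $d$, the inequality $1-\theta^i\le\gamma(1-\theta)$ forces
$i\le\gamma$. Hence
$$
 N\le k+q(d+1)^\gamma\le k+N_0/4\le N_0 .
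$$
Suppose that $k-j$ disjoint pairs all have overlap at least $4/5$. Each of them can
be restricted to one of the summands without decreasing its overlap. A $1\times1$
summand holds at most one pair, so the hypercubes hold at least
$q(d+1)-j\ge qd/2$ pairs. One hypercube then holds at least $d/2$ of them,
contradicting~(\ref{cube}). Finally, $(1-s_k)\ln d=1$ and
$\ln d\ge\ln Z/(2\gamma)$. The pairs $(S,S)$ give the statement on $\rho_{k-j}$.
\end{pf}

Similarly, for $2<\gamma<3$ the exponent $1+\alpha$ in Theorem~\ref{noloss} cannot
be replaced by a number less than 1. Indeed, the hypercube with $k=d+1$ and
$\theta=1-1/\ln d$ has $N\le k^2$. It would then contain $d^{\Omega(1)}$ disjoint
sets of conductance $o(1)$, which~(\ref{cube}) excludes.

Theorem~\ref{main} can also be read as a statement about the spectrum. Suppose
that a graph has total volume 1, that $\lambda_k>0$, and that every set of volume at
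most $2/k$ has conductance at least $\phi$. Taking $j=\lfloor k/2\rfloor$, we get for
every $\gamma>2$
$$
 |\{i:\lambda_i\le\gamma\lambda_k\}|\ge\frac k4
 \exp\left(\frac{\Delta^3\phi^2}{K^2\lambda_k}\right).
$$
Thus, if a graph has $k$ small eigenvalues but no small sparse cuts, then far more
than $k$ eigenvalues lie below $\gamma\lambda_k$.

The pairs of Theorem~\ref{weak} are witnesses of discrepancy. In a table of total
volume 1, at least half of $r$ disjoint pairs of overlap at least $c_0$ satisfy
$$
 c(R,C)-\Vol(R)\Vol(C)\ge(c_0-2/r)\sqrt{\Vol(R)\Vol(C)} .
$$
So, when $s_k\ge\theta$ and ${\cal O}(k)$ singular values exceed a fixed
$\eps<\theta^2$, and $k$ is large, a constant discrepancy occurs on $\Omega(k)$
disjoint pairs. We do not claim that these pairs are volume-regular, or that the
$k$-means algorithm finds them.

Symmetry plays no role in Theorems~\ref{weak} and~\ref{table}. They therefore apply
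to the weight matrix $\W$ of a directed graph without sources and sinks, through the
singular values of $\DD_{out}^{-1/2}\W\DD_{in}^{-1/2}$. Under the hypotheses of
Theorem~\ref{table} we obtain $k-j$ disjoint out-clusters and $k-j$ disjoint
in-clusters, matched in pairs. Of the edge weight that leaves the out-cluster or
enters the in-cluster of a pair, all but a $2\varphi$ fraction goes from the former
to the latter.

For $j=0$ Theorem~\ref{main} gives no more than Li's bound, and by
Proposition~\ref{sharp} this is unavoidable when $N$ may be as large as $2k$. Our
argument does not decide whether the logarithm can be removed for all $k$ clusters
under the exact gap $\lambda_{k+1}>\gamma\lambda_k$, for every $\gamma>2$.

\end{document}
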